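\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,paralist}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\MM}{\mathfrak M}
\newcommand{\hw}{\widehat w}
\newcommand{\hR}{\widehat R}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cv}{\mathrm{cvx}}
\newcommand{\rg}{\mathrm{ridge}}

\begin{document}
\title{The Price of Overlapping Receptive Fields:\\ Codegree, Expansion and Optimal Rates for Convex Learning on One Graph}
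\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner trained on one graph sees $N$ receptive fields of size at most $d$, and these fields share vertices. Multi-fidelity stability pays for the sharing one vertex at a time. For convex Lipschitz losses in unrestricted dimension this gives excess risk $d/\sqrt N$, although a mean can be estimated at rate $\sqrt{d/N}$. We ask which patterns of overlap actually slow learning down. For independent vertex data, among graphs in which two fields share at most $c$ vertices, we prove that the worst minimax excess risk is of order
\[
\sqrt{d/N}+\min\big\{c^{1/2}d^{1/4}N^{-1/2},\ (c/N)^{1/4}\big\},
\]
and we find the corresponding rates for smooth and for strongly convex problems. So convex learning is as easy as mean estimation until $c$ exceeds $\sqrt d+d^2/N$, even when no two fields are disjoint. The rate $\sqrt{d/N}$ also holds on Ramanujan graphs, and there it survives weak dependence between the vertices. The main tool is an energy inequality for the smoothed regularized empirical minimizer. Below the threshold, it shows that resampling a whole field moves the minimizer by no more, in order of magnitude, than the usual bound for changing one vertex.
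\end{abstract}

\section{Introduction}
In graph representation learning, the prediction at a vertex $i$ is computed from the data in its receptive field $\Xi(i)$. A graph with $N$ vertices supplies $N$ training examples. If the fields have size $d$, every vertex is used by $d$ of them, so the examples are dependent even when the vertex data are not.

He and Bruna~\cite{hb} introduced multi-fidelity stability for this setting. They identified sparsity of the fields as a condition for generalizing from one graph, and their guarantee for convex stochastic gradient descent (SGD) asks for $d=O(N^{1/4})$. Their bound on the expected generalization gap replaces the vertices of a field one after another and pays the type-2 stability $\beta_2$ each time. For empirical minimization with a ridge penalty $\gamma$ one has $\beta_2=O(d/(\gamma N))$. The bound is then $d^2/(\gamma N)$, and the best choice of $\gamma$ gives excess risk $d/\sqrt N$. Keeping only $N/d^2$ pairwise disjoint fields gives the same rate.

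Both arguments see only the size of the fields. We ask whether it matters \emph{how} the fields overlap. Here are three graphs with $d\asymp\sqrt N$.
\begin{compactenum}
\item In a union of $\sqrt N$ equal cliques there are $\sqrt N$ disjoint fields, and the minimax rate is $N^{-1/4}$.
\item In the rook's graph, the vertices are the entries of a square matrix, and the field of an entry is its row together with its column. Any two fields meet. We show that the minimax rate is $N^{-1/8}$.
\item In the polarity graph of a projective plane, again any two fields meet. We show that the rate $N^{-1/4}$ is nevertheless attained.
\end{compactenum}
The rook's graph is slow because each row is contained in many fields and is also touched by many more. Our results make this precise.
\begin{compactenum}
\item On every graph, we bound the effect of resampling a whole field by a combinatorial \emph{overlap index}, and derive dimension-free risk bounds (Theorems~\ref{thm:stab} and~\ref{thm:upper}).
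\item We prove a lower bound for all algorithms (Theorem~\ref{thm:lower}). Together the bounds determine the worst minimax rate, up to universal constants, as a function of $N$, the field size, the codegree, the smoothness and the strong convexity (Theorem~\ref{thm:law}).
\item On regular graphs we bound the excess risk by the second eigenvalue, allowing the vertex data to form a high-temperature Markov random field (Theorem~\ref{thm:exp}).
\end{compactenum}

\section{Related Work}
With $n$ independent examples, regularized empirical minimization learns convex Lipschitz problems at the optimal rate $n^{-1/2}$ in any dimension~\cite{be,ssss}. The proof uses stability, since uniform convergence can fail~\cite{ssss,feldman}. Tail bounds for stable algorithms were later sharpened in~\cite{fv,bkz}, and the last logarithm was removed in~\cite{nn}. These advances concern fluctuations for independent examples. The loss we address occurs already in expectation.

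For dependent examples, the closest stability bounds are those of~\cite{hb} and of Zhang et al.~\cite{zlww}. The latter pay for the degree of the dependency graph of the examples. Colouring methods~\cite{janson,acn} pay for its fractional chromatic number. Both quantities are of order $N$ when all fields meet. Wang, Guo and Ramon~\cite{wgr} showed that averages of networked examples concentrate with effective sample size $N/d$, and they used projective planes to show that colouring can miss this. Passing from such concentration to learning requires uniform convergence, and hence a restriction on the hypothesis class. Restrictions of this kind also appear in the results of Dagan et al.~\cite{dddj} on weakly dependent data and of Keriven and Viegas~\cite{kv} on one latent position graph. We know of no earlier dimension-free bound for general convex losses that reaches the effective sample size $N/d$ on expanders or projective planes.

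Several of our tools are standard. We use on-average stability~\cite{ssss,ly}, co-coercivity as in~\cite{hrs}, Moreau smoothing as in~\cite{bftt}, and the Hoeffding decomposition~\cite{es}. The lower bound combines coordinates that the sample fails to penalize~\cite{ssss,feldman}, a random rotation as in oracle lower bounds~\cite{wwsms}, and additive secret sharing. The coupling for dependent data swaps clusters between two copies~\cite{vdb}, using the Edwards--Sokal representation~\cite{eds}; a related two-copy symmetrization is used in~\cite{dddj}.

\section{Preliminaries}
\subsection{Problem Formulation}
Let $G$ be a graph on $V=\{1,\dots,N\}$ and let $\Xi(i)$ be the closed neighbourhood of $i$. This is the same as asking, as in~\cite{hb}, that $i\in\Xi(i)$ and that $j\in\Xi(i)$ if and only if $i\in\Xi(j)$. The \emph{field size}, \emph{codegree} and \emph{sparsity} are
\[
d=\max_i|\Xi(i)|,\qquad c=\max_{i\ne k}|\Xi(i)\cap\Xi(k)|,\qquad p=d/N .
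\]
By symmetry, a vertex lies in at most $d$ fields, and two distinct vertices lie together in at most $c$ fields. We call $G$ \emph{regular} if every field has size $d$.

The data are $Z=(Z_1,\dots,Z_N)$, with values in standard Borel spaces. Except in Theorem~\ref{thm:exp}, the $Z_j$ are independent, with possibly different laws. The loss $f_i(w;Z)$ at vertex $i$ is measurable and depends on $Z$ only through $Z_{\Xi(i)}$. As a function of $w\in\R^n$ it is convex, $1$-Lipschitz and $H$-smooth. Here $H\in(0,\infty]$, and $H=\infty$ means that no smoothness is assumed. Subtracting $f_i(0;Z)$ changes no excess risk, so we take this quantity to be bounded. The dimension $n$ is unrestricted.

\subsection{Notations in Learning Theory}
The empirical risk is $\hR(w)=\avg f_i(w;Z)$, and $R(w)=\E\hR(w)$ is the risk on fresh data over the same graph. For $\gamma>0$, a subscript $\gamma$ means that $\frac\gamma2\|w\|^2$ is added. We study two problems:
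\begin{compactenum}
\item the \emph{convex problem}, which is to minimize $R$ over the unit ball;
\item the \emph{ridge problem}, which is to minimize the strongly convex function $R_\gamma$ over $\R^n$.
\end{compactenum}
We write $W$ for the domain. For either problem the minimax excess risk is
\[
\MM(G)=\sup_{n,\,(f_i)}\ \inf_{\mathcal A}\ \sup_{\text{product laws of }Z}\ \E\big[\text{excess risk of }\mathcal A(Z)\big],
\]
where $\mathcal A$ ranges over possibly randomized algorithms with values in $W$. The algorithm knows the graph and the losses. Our rates are expressed through
\[
r_{\cv}(p,\omega)=\sqrt p+\min\{\omega^{1/2},(H\omega^2)^{1/3}\},\qquad
r_{\rg}(p,\omega)=\frac1\gamma\Big(p+\min\Big\{\omega,\frac{H\omega^2}{\gamma}\Big\}\Big).
\]
A statement about $\MM$ and $r$ without subscripts holds for both problems. Other Lipschitz constants and radii follow by rescaling.

\subsection{Weak Dependency}
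Our algorithm uses only the functions $f_i(\cdot\,;Z)$, so in the upper bounds the $Z_j$ may be latent. This covers labels that depend arbitrarily on the features in their field and on private noise. To allow interaction between the $Z_j$ themselves, we use a standard sufficient condition for Dobrushin uniqueness.

\begin{definition}[High temperature]\label{def:ht}
The law of $Z$ is at high temperature if it has a density proportional to $\exp\sum_{j<k}J_{jk}(z_j,z_k)$ with respect to a product probability measure, where $\max_j\sum_{k\neq j}\|J_{jk}\|_\infty\le1/32$ and $\|J_{kj}\|_\infty=\|J_{jk}\|_\infty$. The interacting pairs need not be edges of $G$.
\end{definition}

\section{Field Stability}
For $S\subseteq V$, let $Z^S$ be $Z$ with the coordinates in $S$ replaced by independent copies. The output of an algorithm on $Z^{\Xi(i)}$ is independent of the $i$-th example. So we measure the effect of this replacement directly.

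\begin{definition}[Field stability]
The field stability $\sigma\geq0$ of a map $\hw(Z)$ is given by
$\sigma^2=\avg\E\|\hw(Z)-\hw(Z^{\Xi(i)})\|^2$.
\end{definition}

For $T\subseteq V$ put
\[
\psi(T)=\frac1N\,\#\{l:\Xi(l)\cap T\neq\emptyset\},\qquad \Delta_i(T)=\psi(T)-\psi(T\setminus\Xi(i)).
\]
Thus $\psi(T)$ is the fraction of fields that meet $T$, and $\Delta_i(T)$ is the fraction that meet $T$ only inside $\Xi(i)$.

\begin{definition}[Overlap index]
The overlap index $\omega=\omega(G)$ is the least $t>0$ such that
\begin{equation}\label{eq:index}
\avg\frac{\Delta_i(T)^2}{\psi(T\setminus\Xi(i))+t}\le t\,\psi(T)\qquad\text{for all }T\subseteq V .
\end{equation}
\end{definition}

The value $t=1$ satisfies \eqref{eq:index}, and singletons force $t\ge p$. Hence $p\le\omega\le1$.

\begin{theorem}[Field stability of the regularized minimizer]\label{thm:stab}
If $H\le\gamma/\omega$, then $\hw=\arg\min_W\hR_\gamma$ satisfies
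\[
\sigma^2\le\frac83\,\frac{\omega^2}{\gamma^2}.
\]
\end{theorem}

\begin{remark}
The usual bound on the movement of $\hw$ when one vertex changes is $2p/\gamma$. When $\omega\asymp p$, Theorem~\ref{thm:stab} gives the same order for resampling $d$ vertices, which saves a factor $d$ over the triangle inequality. The proof tests the optimality condition of $\hw$ against the operator that resamples a random field. For each loss, the part of the resampling that falls outside its own field has a favourable sign.
\end{remark}

The smoothness assumption can be enforced by the learner. The \emph{smoothed minimizer} is $\arg\min_W\hR_\gamma$ if $H\le\gamma/\omega$. Otherwise it is the same minimizer after each loss is replaced by its $(\gamma/\omega)$-smooth Moreau envelope.

\begin{theorem}[Excess risk on every graph]\label{thm:upper}
In the ridge problem, the smoothed minimizer has expected excess risk at most $3\,r_{\rg}(p,\omega)$. In the convex problem, with $\gamma=r_{\cv}(p,\omega)$, it has expected excess risk at most $4\,r_{\cv}(p,\omega)$.
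\end{theorem}

\begin{remark}
Every $t\ge\omega$ satisfies \eqref{eq:index}, so any upper bound on $\omega$ can replace it in the algorithm and in both theorems. The objective is a strongly convex finite sum, and it can be minimized by SGD that samples a uniform vertex at each step.
\end{remark}

\section{Rate Estimation}
We first estimate the overlap index, then give the lower bound, and then combine the two.

\subsection{Bounds on the Overlap Index}
Define
\[
\Omega(N,d,c)=\frac dN+\min\Big\{\frac{c\sqrt d}{N},\sqrt{\frac cN}\Big\}.
\]
Let $d_2$ be the largest number of fields that meet a given field. This is the largest size of a two-hop neighbourhood.

\begin{lemma}\label{lem:index}
Every graph satisfies $\omega\le5\,\Omega(N,d,c)$ and $\omega\le3\sqrt{d\,d_2}/N$.
\end{lemma}

For comparison, arguments based on the degree of the dependency graph have $d_2/N$ in place of $\omega$.

\subsection{Lower Bound}
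\begin{definition}[Balanced family]
Let $0<q\leq\psi\le1$. A family $\cT$ of $M\ge1$ nonempty vertex sets is $(q,\psi)$-balanced if:
\begin{compactenum}
\item every member is contained in exactly $qN$ fields and meets exactly $\psi N$ fields;
\item every field contains at most $2Mq$ members and meets at most $2M\psi$ members.
\end{compactenum}
\end{definition}

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
If $G$ has a $(q,\psi)$-balanced family, then $\MM(G)\ge2^{-17}\,r(q,\sqrt{q\psi})$.
\end{theorem}

\begin{remark}\label{rem:orbit}
A set $T$ and the fields containing it form an all-ones submatrix of the incidence matrix. Keeping only those fields in \eqref{eq:index} shows that $\omega\ge\sqrt{q\psi}$, so the upper and lower bounds measure the same kind of structure. In a regular graph the singletons are $(p,p)$-balanced. In a vertex-transitive graph, the orbit of any nonempty subset of a field is balanced, by double counting.
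\end{remark}

\subsection{The Minimax Rate}
\begin{theorem}[Codegree law]\label{thm:law}
Let $2\le c\le d\le N$ be integers. Let $\mathcal G(N,d,c)$ be the class of graphs with $N$ vertices, field size at most $d$ and codegree at most $c$. Then, up to universal constants, for all $H\in(0,\infty]$ and $\gamma>0$,
\[
\max_{G\in\mathcal G(N,d,c)}\MM(G)\ \asymp\ r\big(d/N,\ \Omega(N,d,c)\big).
\]
\end{theorem}

For the convex problem with $H=\infty$ this is the formula in the abstract. It has order $\sqrt{d/N}$ if and only if $c=O(\sqrt d+d^2/N)$. The next statement follows from Theorem~\ref{thm:upper}, Lemma~\ref{lem:index} and Theorem~\ref{thm:lower} applied to singletons. It concerns individual graphs.

\begin{corollary}\label{cor:fast}
Let $G$ be regular, and suppose that $c\le C(\sqrt d+d^2/N)$ or that $d_2\le Cd$. Then, for every $H$ and with constants depending only on $C$,
\[
\MM_{\cv}(G)\asymp\sqrt{d/N},\qquad \MM_{\rg}(G)\asymp d/(\gamma N).
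\]
\end{corollary}

Some examples for the convex problem with $H=\infty$ follow.
\begin{center}
\begin{tabular}{lll}
\toprule
Graph & Order of $\omega$ & Minimax rate\\
\midrule
Regular graphs without 4-cycles; hypercubes & $d/N$ & $\sqrt{d/N}$\\
Equal disjoint cliques; balls in a discrete torus of fixed dimension & $d/N$ & $\sqrt{d/N}$\\
Cartesian power $K_m^{\square k}$ with $k\ge2$ fixed & $d^{3/2}/N$ & $d^{3/4}/\sqrt N$\\
Rook's graph ($k=2$) & $N^{-1/4}$ & $N^{-1/8}$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows $c=m\asymp d$, and the axis-parallel lines form a balanced family with $q=m/N$ and $\psi\asymp m^2/N$.

\begin{remark}[Smoothness matters]
With independent examples, $p=\omega=1/N$ and the order of the rate does not depend on $H$. With overlapping fields it can. On the rook's graph the rate improves from $N^{-1/8}$ to $N^{-1/6}$ when $H=1$. In the ridge problem the minimax risk is proportional to $H/\gamma$, for fixed $\gamma$, throughout the range $p/\omega^2\le H/\gamma\le1/\omega$ on the graphs in the last two rows.
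\end{remark}

\subsection{Expanders with Weakly Dependent Vertices}
For a regular graph, let $A_{ij}=\mathbf 1\{j\in\Xi(i)\}$, and let $\lambda$ be the operator norm of the matrix $(A_{ij}-p)$. This is the second largest singular value of $A$.

\begin{theorem}[Spectral bound]\label{thm:exp}
Let $G$ be regular with $d\le N/2$, let the law of $Z$ be at high temperature, and let $H\in(0,\infty]$. Then $\hw=\arg\min_W\hR_\gamma$, with no smoothing, satisfies
\[
\E R_\gamma(\hw)-\min_W R_\gamma\le\frac{11\,\lambda\sqrt d}{\gamma N}.
\]
In the convex problem, the choice $\gamma^2=22\lambda\sqrt d/N$ gives expected excess risk at most $5\,(\lambda\sqrt d/N)^{1/2}$.
\end{theorem}

\begin{remark}
If $\lambda=O(\sqrt d)$, as for Ramanujan graphs, the two bounds are $O(d/(\gamma N))$ and $O(\sqrt{d/N})$. Product laws are at high temperature, so Theorem~\ref{thm:lower} shows that both are optimal.
\end{remark}

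\section{Discussion}
\subsection{Limitations}
\begin{compactenum}
\item All bounds are in expectation.
\item The lower bounds use very high dimension, and the law of $Z_j$ varies with $j$. Faster rates may be possible for restricted models or identically distributed fields.
\item Interaction between the $Z_j$ is covered only by Theorem~\ref{thm:exp}, under a condition stronger than Dobrushin's.
\end{compactenum}

\subsection{Open Problems and Future Work}
\begin{compactenum}
\item Our bounds match over every class $\mathcal G(N,d,c)$ and on the graphs listed above. We do not claim that $\omega$ determines the rate of every individual graph. Which parameter does?
\item Smoothing is not needed on Ramanujan graphs. Is it needed on other graphs of small codegree?
\item Does the codegree law hold throughout the Dobrushin regime?
\end{compactenum}

\section{Conclusion}
The size of the receptive fields does not determine how fast a convex model can be learned from one graph. Small codegree, slow neighbourhood growth and optimal spectral expansion each give the effective sample size $N/d$. Sets that lie inside many fields and touch many more can make every algorithm polynomially slower, and the worst such slowdown is given by an explicit function of the codegree.

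\begin{thebibliography}{99}\small
\bibitem{acn} B. Ab\'el\`es, E. Clerico and G. Neu. Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977, 2024.
\bibitem{bftt} R. Bassily, V. Feldman, K. Talwar and A. Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.
\bibitem{bc} H. Bauschke and P. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{vdb} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152, 1993.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR} 2, 2002.
\bibitem{bkz} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{dddj} Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. \emph{COLT}, 2019.
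\bibitem{eds} R. Edwards and A. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.
\bibitem{es} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9, 1981.
\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{fv} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
\bibitem{hrs} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{hb} Y. He and J. Bruna. Multi-fidelity stability for graph representation learning. arXiv:2111.12865, 2021.
\bibitem{kv} N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.
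\bibitem{ly} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{nn} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR} 11, 2010.
\bibitem{wgr} Y. Wang, Z.-C. Guo and J. Ramon. Learning from networked examples. arXiv:1405.2600.
\bibitem{wwsms} B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
\bibitem{zlww} R. Zhang, X. Liu, Y. Wang and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. \emph{NeurIPS}, 2019.
\end{thebibliography}

\section{Appendix}
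\subsection{Standard Facts}
We use two facts from convex analysis~\cite{bc}.
\begin{compactenum}
\item \emph{Co-coercivity.} If $f$ is convex and $H$-smooth on $\R^n$, then $\ip{\nabla f(v)-\nabla f(w)}{v-w}\ge\|\nabla f(v)-\nabla f(w)\|^2/H$.
\item \emph{Moreau envelope.} If $f$ is convex and $1$-Lipschitz, then $\tilde f(w)=\min_v\{f(v)+\frac h2\|v-w\|^2\}$ is convex, $1$-Lipschitz and $h$-smooth, and $\tilde f\le f\le\tilde f+1/(2h)$.
\end{compactenum}

For $\R^n$-valued functions of $Z$, write $(u,v)=\E\ip uv$ and $\|u\|_2^2=(u,u)$. When the $Z_j$ are independent, every square-integrable $u$ has an orthogonal Hoeffding decomposition $u=\sum_{T\subseteq V}u_T$, in which $\E[u\mid Z_S]=\sum_{T\subseteq S}u_T$ for all $S$~\cite{es}. Consequently
\begin{equation}\label{eq:hoeff}
\tfrac12\,\E\ip{u(Z)-u(Z^S)}{v(Z)-v(Z^S)}=\sum_{T:\,T\cap S\ne\emptyset}(u_T,v_T).
\end{equation}

For differentiable losses and $\hw=\arg\min_W\hR_\gamma$, put $g_i(z)=\nabla f_i(\hw(z);z)$ and $\bar g=\avg g_i$. Then $\|g_i\|\le1$, and the optimality condition is
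\begin{equation}\label{eq:vi}
\ip{\bar g(z)+\gamma\hw(z)}{w-\hw(z)}\ge0\qquad\text{for all }w\in W .
\end{equation}
Taking $w=0$ gives $\|\hw\|\le1/\gamma$. Adding \eqref{eq:vi} for two data sets $z,z'$ gives
\begin{equation}\label{eq:mono}
\gamma\|\hw(z)-\hw(z')\|^2\le-\ip{\bar g(z)-\bar g(z')}{\hw(z)-\hw(z')} .
\end{equation}
If $z$ and $z'$ agree on $\Xi(i)$, then $f_i(\cdot\,;z)=f_i(\cdot\,;z')$, and so
\begin{equation}\label{eq:coco}
\ip{g_i(z)-g_i(z')}{\hw(z)-\hw(z')}\ge\frac1H\|g_i(z)-g_i(z')\|^2 .
\end{equation}

Finally, let the losses and the law of $Z$ be arbitrary. Suppose that $Z^{(i)}$ has the law of $Z$ and is independent of $Z_{\Xi(i)}$. Since $\E\hR_\gamma(\hw)\le\min_WR_\gamma$,
\begin{equation}\label{eq:gap}
\E R_\gamma(\hw)-\min_WR_\gamma\le\E[R(\hw)-\hR(\hw)]=\avg\E\big[f_i(\hw(Z^{(i)});Z)-f_i(\hw(Z);Z)\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stab}}
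Let $a_T=\|\hw_T\|_2$, $b_{i,T}=\|(g_i)_T\|_2$, $\psi_i(T)=\psi(T\setminus\Xi(i))$ and $\cE=\sum_T\psi(T)a_T^2$. Averaging \eqref{eq:hoeff} over $S=\Xi(l)$, $l\in V$, gives $\sigma^2=2\cE$.

Apply \eqref{eq:mono} to the pair $Z,Z^{\Xi(l)}$, take expectations, and average over $l$. By \eqref{eq:hoeff},
\begin{equation}\label{eq:e1}
\gamma\cE\le-\avg\sum_T\psi(T)\,(\hw_T,(g_i)_T).
\end{equation}
Now fix $i$. Apply \eqref{eq:coco} to the pair $Z,Z^{\Xi(l)\setminus\Xi(i)}$, which agree on $\Xi(i)$, and average in the same way. A set $T$ meets $\Xi(l)\setminus\Xi(i)$ exactly when $T\setminus\Xi(i)$ meets $\Xi(l)$. Since $1/H\ge\omega/\gamma$, we get
\begin{equation}\label{eq:e2}
\sum_T\psi_i(T)\,(\hw_T,(g_i)_T)\ge\frac\omega\gamma\sum_T\psi_i(T)\,b_{i,T}^2 .
\end{equation}
Insert $\psi=\Delta_i+\psi_i$ into \eqref{eq:e1}, and use \eqref{eq:e2} and Cauchy--Schwarz:
\[
\gamma\cE\le\avg\sum_T\Big(\Delta_i(T)\,a_Tb_{i,T}-\frac\omega\gamma\,\psi_i(T)\,b_{i,T}^2\Big).
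\]
By Young's inequality,
\[
\Delta_i(T)\,a_Tb_{i,T}\le\frac\omega\gamma\big(\psi_i(T)+\omega\big)b_{i,T}^2+\frac{\gamma}{4\omega}\,\frac{\Delta_i(T)^2}{\psi_i(T)+\omega}\,a_T^2 .
\]
We have $\sum_Tb_{i,T}^2=\|g_i\|_2^2\le1$. With \eqref{eq:index} this yields $\gamma\cE\le\omega^2/\gamma+\gamma\cE/4$. Hence $\cE\le4\omega^2/(3\gamma^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We first show that, for either domain $W$, the smoothed minimizer satisfies
\begin{equation}\label{eq:main}
\E R_\gamma(\hw)-\min_WR_\gamma\le3\,r_{\rg}(p,\omega).
\end{equation}

Suppose that $H\le\gamma/\omega$. Let $w^*=\arg\min_WR_\gamma$, and put
\[
g_i^*=\nabla f_i(w^*;Z),\qquad u=\avg g_i^*-\nabla R(w^*),\qquad X=-\ip u{\hw-w^*}.
\]
Then $\E u=0$. For $T\ne\emptyset$, the component $(g_i^*)_T$ vanishes unless $T\subseteq\Xi(i)$, which holds for at most $d$ indices $i$. So $\|u_T\|_2^2\le dN^{-2}\sum_i\|(g_i^*)_T\|_2^2$, and summing over $T$ gives $\|u\|_2^2\le p$.

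Add \eqref{eq:vi} at $w=w^*$ to the optimality condition of $w^*$ at $\hw$, and use co-coercivity of each loss. This gives
\begin{equation}\label{eq:X}
\gamma\|\hw-w^*\|^2+\frac1H\cdot\avg\|g_i-g_i^*\|^2\le X .
\end{equation}
In particular $\|\hw-w^*\|\le\|u\|/\gamma$, so $\E X\le p/\gamma$.

Let $D_i=\hw(Z^{\Xi(i)})-\hw(Z)$. By smoothness and Young's inequality,
\[
f_i(\hw+D_i;Z)-f_i(\hw;Z)\le\ip{g_i}{D_i}+\frac H2\|D_i\|^2\le\ip{g_i^*}{D_i}+\frac1H\|g_i-g_i^*\|^2+\frac{3H}4\|D_i\|^2 .
\]
The vector $\hw(Z^{\Xi(i)})$ is independent of $g_i^*$ and has the law of $\hw$. Therefore $\avg\E\ip{g_i^*}{D_i}=-\E\ip u\hw=\E X$. Now \eqref{eq:gap}, \eqref{eq:X} and Theorem~\ref{thm:stab} give
\[
\E R_\gamma(\hw)-\min_WR_\gamma\le2\,\E X+\frac{3H}{4}\sigma^2\le\frac{2p}\gamma+\frac{2H\omega^2}{\gamma^2}.
\]
This proves \eqref{eq:main} when $H\le\gamma/\omega$.

If $H>\gamma/\omega$, apply the last bound to the envelopes, whose smoothness is $\gamma/\omega$. Returning to the original losses costs at most $\omega/(2\gamma)$. The total is at most $(2p+\frac52\omega)/\gamma$, which proves \eqref{eq:main} in this case.

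In the convex problem, removing the penalty costs at most $\gamma/2$. Put $m=\min\{\omega^{1/2},(H\omega^2)^{1/3}\}$, so that $\gamma=\sqrt p+m$. Then $p/\gamma\le\sqrt p$ and $\min\{\omega/\gamma,H\omega^2/\gamma^2\}\le m$. The excess risk is thus at most $3\gamma+\gamma/2$. \qed

\subsection{Proof of Lemma~\ref{lem:index}}
Fix $T\ne\emptyset$, and write $\psi=\psi(T)$ and $\Delta_i=\Delta_i(T)$. Let every field that meets $T$ place mass $1/N$ on one of its points in $T$. This defines a measure $\pi$ of total mass $\psi$, with $\pi(\{j\})\le p$ for all $j$. A field counted by $\Delta_i$ places its mass in $\Xi(i)$, so
\[
\Delta_i\le\pi(\Xi(i)),\qquad\avg\Delta_i\le p\,\psi .
\]
Call $i$ \emph{heavy} if $\Delta_i>\psi/2$, and let $m$ be the number of heavy indices. In \eqref{eq:index}, the term of a heavy index is at most $\psi^2/t$. Any other term is at most $\Delta_i$, because then $\Delta_i\le\psi(T\setminus\Xi(i))$. Suppose that $m\psi/N\le s$ for every $T$. Then the left side of \eqref{eq:index} is at most $(p+s/t)\psi$, and hence
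\begin{equation}\label{eq:s}
\omega\le p+\sqrt s .
\end{equation}
It remains to bound $m\psi/N$ when $m\ge1$.

\emph{The codegree bound.} A heavy index gives $\psi\le2\pi(\Xi(i))\le2dp$. So if $m\le2$, then $m\psi/N\le4p^2$.

If $m\ge3$, take three heavy fields. Each has mass more than $\psi/2$, and each pairwise intersection has mass at most $cp$. Thus $\psi\ge\frac32\psi-3cp$, that is, $\psi\le6cp$. Also
\[
\frac{m\psi^2}4\le\sum_i\pi(\Xi(i))^2\le d\sum_j\pi(\{j\})^2+c\,\psi^2\le dp\,\psi+c\,\psi^2 ,
\]
so $m\psi/N\le4p^2+4c\psi/N$. In both cases we may take $s=4p^2+\frac{4c}N\min\{1,6cp\}$, and \eqref{eq:s} gives $\omega\le5\,\Omega(N,d,c)$.

\emph{The two-hop bound.} Every field counted by $\Delta_i$ meets $\Xi(i)$, so a heavy index gives $\psi\le2d_2/N$. From $\sum_i\Delta_i\le d\psi$ we get $m\le2d$. Take $s=4dd_2/N^2$ and use $d\le d_2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
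The losses reward movement in a hidden direction $\theta$, which is observed only together with noise attached to the sets of $\cT$. The realized noise directions are not penalized in the sample. On fresh data, the direction attached to $T$ is penalized with probability at least $1/2$ by each field that meets $T$.

Put $k=2Mq$, $k'=2M\psi$ and $\omega_0=\sqrt{q\psi}$. Let $0<\eta\le1/8$ be chosen later, and put $\mu=8\eta/\sqrt k$.

\paragraph{Step 1: the losses.}
Let $\R^n$ have an orthonormal basis consisting of $\theta$ and vectors $e_{T,y}$, for $T\in\cT$ and $y\in\{0,1\}^T$. Let $\eps$ be uniform on $\{0,1\}^V$, and define
\[
\xi_T(\eps)=\mu\theta+e_{T,\eps_T}-2^{-|T|}\sum_ye_{T,y},\qquad b_i(\eps)=\frac1{4\sqrt k}\sum_{T\in\cT:\,T\subseteq\Xi(i)}\xi_T(\eps).
\]
Let $P_i(\eps)$ be the orthogonal projection onto the span of those $e_{T,y}$ for which $y_j\ne\eps_j$ for some $j\in T\cap\Xi(i)$. Both $b_i$ and $P_i$ depend only on $\eps_{\Xi(i)}$.

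Let $\phi(x)=Hx^2/2$ for $0\le x\le1/(2H)$, and $\phi(x)=x/2-1/(8H)$ for larger $x$. For $H=\infty$ let $\phi(x)=x/2$. This function is convex and nondecreasing, and $\phi(x)\ge\frac14\min\{x,Hx^2\}$. Set
\[
h_i(v;\eps)=-\ip{b_i(\eps)}v+\phi(\|P_i(\eps)v\|).
\]
The vectors $\xi_T-\mu\theta$ are mutually orthogonal, orthogonal to $\theta$, and of norm at most $1$. So $\|b_i\|^2\le(k^2\mu^2+k)/(16k)\le1/8$. Hence $h_i$ is convex, $1$-Lipschitz and $H$-smooth. Since $\E\xi_T=\mu\theta$ and a field contains $k/2$ members on average, the risk is
\[
R_0(v)=-\eta\ip\theta v+\avg\E\,\phi(\|P_i(\eps')v\|),
\]
where $\eps'$ is a fresh copy of $\eps$. In particular $R_0(t\theta)=-\eta t$.

\paragraph{Step 2: a hyperplane of bad points.}
Fix $\eps$ and let
\[
\nu_\eps=\theta-\mu\sum_{T\in\cT}(1-2^{-|T|})^{-1}e_{T,\eps_T}.
\]
Then $\ip{\xi_T(\eps)}{\nu_\eps}=0$ for all $T$, and $P_i(\eps)\nu_\eps=0$ for all $i$.

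Let $v\perp\nu_\eps$, and write $t=\ip\theta v$ and $x_T=\ip{e_{T,\eps_T}}v$. Orthogonality gives $\sum_T|x_T|\ge|t|/(2\mu)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:norm}
\|v\|^2\ge t^2\Big(1+\frac q{128\eta^2}\Big).
\end{equation}
The matrix $\E P_i(\eps')$ is diagonal, and its entry at $e_{T,y}$ is at least $1/2$ when $T$ meets $\Xi(i)$. At most $k'$ members meet $\Xi(i)$, so
\[
\E\|P_i(\eps')v\|\ge\|\E P_i(\eps')v\|\ge\frac1{2\sqrt{k'}}\sum_{T:\,T\cap\Xi(i)\ne\emptyset}|x_T| .
\]
The average of the right side over $i$ is $\psi\sum_T|x_T|/(2\sqrt{k'})\ge\omega_0|t|/(32\eta)$. By Jensen's inequality,
\begin{equation}\label{eq:pen}
R_0(v)\ge-\eta t+\phi\Big(\frac{\omega_0|t|}{32\eta}\Big).
\end{equation}

Let $\tau=1$ in the convex problem and $\tau=\eta/\gamma$ in the ridge problem. The point $\tau\theta$ has objective value $-\eta\tau$ and $-\eta\tau/2$ respectively. We claim that every $v\in W$ with $v\perp\nu_\eps$ has excess risk at least $\eta\tau/8$, provided that
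\[
\text{(A)}\quad\eta^2\le q/384,\qquad\text{or}\qquad\text{(B)}\quad\eta^2\le2^{-7}\omega_0\ \text{ and }\ \eta^3\le2^{-13}H\omega_0^2\tau .
\]
Under (A), \eqref{eq:norm} gives $\|v\|\ge2|t|$. The objective is then at least $-\eta/2$ in the convex problem, and at least $-\eta t+2\gamma t^2\ge-\eta\tau/8$ in the ridge problem.

Under (B), we have $\phi(\omega_0\tau/(64\eta))\ge\eta\tau/2$. Since $\phi$ is convex and $\phi(0)=0$, \eqref{eq:pen} gives $R_0(v)\ge0$ whenever $t\ge\tau/2$. For $t\le\tau/2$, the objective is at least $-\eta/2$ in the convex problem, and at least $-\eta t+\gamma t^2/2\ge-3\eta\tau/8$ in the ridge problem. This proves the claim.

For the convex and the ridge problem respectively, choose
\[
\eta=2^{-5}\max\big\{\sqrt q,\ \min\{\omega_0^{1/2},(H\omega_0^2)^{1/3}\}\big\},\qquad
\eta^2=2^{-13}\max\big\{q,\ \min\{\omega_0,H\omega_0^2/\gamma\}\big\}.
\]
Then $\eta\le1/8$, one of (A) and (B) holds, and $\eta\tau/8\ge2^{-17}r(q,\omega_0)$.

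\paragraph{Step 3: encoding in independent vertex data.}
Let $U$ be a Haar-distributed orthogonal matrix, independent of $\eps$. For $y\in\{0,1\}^{\Xi(i)}$, let $C_i(y)=(Ub_i(y),UP_i(y)U^\top)$. Its entries lie in $[-1,1]$, so it can be recovered from its image in the compact group $(\R/4\mathbb Z)^{n+n^2}$. Independently for each pair $(i,y)$, draw shares $(S_{i,y,j})_{j\in\Xi(i)}$ in this group, uniformly subject to $\sum_jS_{i,y,j}=C_i(y)$. Define
\[
Z_j=\Big(\eps_j,\ \big(S_{i,y,j}:\ i\in\Xi(j),\ y\in\{0,1\}^{\Xi(i)},\ y_j=\eps_j\big)\Big).
\]
Given $U$ and all the shares, $Z_j$ is a function of $\eps_j$, so $Z$ has a product law. We have thus defined a prior on product laws.

The loss $f_i(w;Z)$ reads $y=\eps_{\Xi(i)}$, adds the shares $S_{i,y,j}$ over $j\in\Xi(i)$, decodes a pair $(b,P)$, and returns $-\ip bw+\phi(\|Pw\|)$. It returns $0$ if $\|b\|>1/2$ or $P$ is not an orthogonal projection. This is an admissible loss that does not depend on the draw from the prior. Under each law in the prior, $f_i(w;Z)=h_i(U^\top w;\eps)$, so the risk is $R_0(U^\top w)$.

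\paragraph{Step 4: reflection.}
For $y\ne\eps_{\Xi(i)}$, at least one share of $C_i(y)$ is missing from $Z$. The visible shares of $C_i(y)$ are therefore independent and uniform given $(U,\eps)$. So the conditional law of $Z$ given $(U,\eps)$ depends only on $\eps$ and the pairs $C_i(\eps_{\Xi(i)})$.

Let $O_\eps$ be the reflection in the hyperplane $\nu_\eps^\perp$. By Step 2, $O_\eps b_i(\eps)=b_i(\eps)$ and $O_\eps P_i(\eps)O_\eps=P_i(\eps)$. Replacing $U$ by $UO_\eps$ thus leaves these pairs unchanged. It also preserves Haar measure. Hence $(U,\eps,Z)$ and $(UO_\eps,\eps,Z)$ have the same law.

For any algorithm, it follows that $v=U^\top\mathcal A(Z)$ and $O_\eps v$ have the same law. By convexity, the expected excess risk of $v$ is at least that of $(v+O_\eps v)/2$. This point lies in $W\cap\nu_\eps^\perp$, so Step 2 bounds its excess risk below by $2^{-17}r(q,\omega_0)$. The supremum over product laws is at least the average under the prior. \qed

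\subsection{Proof of Theorem~\ref{thm:law}}
Both rate functions are nondecreasing in each argument, and $r(p,a\omega)\le a^2r(p,\omega)$ for $a\ge1$. So the upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:index}.

For the lower bound, let $p=d/N$ and $\Omega'=\min\{c\sqrt d/N,\sqrt{c/N}\}$. Since $r(p,p+\Omega')\le4\big(r(p,p)+r(0,\Omega')\big)$, it suffices to attain these two terms separately.

\paragraph{The term $r(p,p)$.}
Take $\lfloor N/d\rfloor$ disjoint stars with $d$ vertices each, and leave the other vertices isolated. The codegree is at most $2$. The stars cover at least half of the vertices, so their centres, as singletons, form a $(p,p)$-balanced family. Theorem~\ref{thm:lower} applies.

\paragraph{The term $r(0,\Omega')$.}
If $c\le10$ or $d^2>cN/10$, then $\Omega'\le10p$ and the stars suffice. Otherwise, let $N_0$, $k$ and $m$ be the largest powers of two with
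\[
N_0\le N,\qquad k\le c/5,\qquad m\le\min\{d/2,\ N_0/k\}.
\]
Then $k,m\ge2$. Let $Y$ be an $\F_2$-vector space of size $N_0/m\ge k$, and let $Y_0$ be a subspace of size $k$. Let $\Lambda:\F_m\to Y$ be an $\F_2$-linear map of maximal rank. Its kernel has size $\max\{1,m^2/N_0\}$, which is at most $k$ because $m^2/N_0\le d^2/(2N)\le c/20$. In the group $\Gamma=\F_m\times Y$, set
\[
K=\{0\}\times Y_0,\qquad B=\{(x,\Lambda(x^3)):x\in\F_m\},\qquad\Xi(g)=g+(K\cup B).
\]
The set $B$ is a linear image of the classical Sidon set $\{(x,x^3)\}$. Since $\Gamma$ has exponent two and $0\in K$, these fields are the closed neighbourhoods of a Cayley graph. They have size at most $k+m\le d$.

To bound the codegree, fix $g=(g_1,g_2)\ne0$. We have $|K\cap(K+g)|\le k$. Each of $K\cap(B+g)$ and $B\cap(K+g)$ has at most one point, since the points of $B$ have distinct first coordinates. Points of $B\cap(B+g)$ correspond to solutions $x$ of
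\[
\Lambda(g_1x^2+g_1^2x+g_1^3)=g_2 .
\]
There are none if $g_1=0$. Otherwise the quadratic takes each value at most twice, so there are at most $2k$. The codegree is therefore at most $3k+2\le c$.

Add $N-N_0\le N/2$ isolated vertices. By translation invariance, the cosets of $K$ form a balanced family. The set $K$ is contained in $\Xi(g)$ for every $g\in K$. It meets $\Xi(g)$ exactly when $g\in K+B$, and this set has $km$ elements. Using $k>c/10$ and $m\ge\min\{d/4,N_0/k\}$, we get
\[
q\psi\ge\frac{k^2m}{N^2}\ge\min\Big\{\frac{c^2d}{400N^2},\frac c{20N}\Big\}\ge\Big(\frac{\Omega'}{20}\Big)^2 .
\]
Theorem~\ref{thm:lower} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}
Let $Q_ju=u-\E[u\mid Z_{V\setminus\{j\}}]$ and $I=\sum_j\|Q_j\hw\|_2^2$. If $\tilde Z^j$ is obtained by resampling $Z_j$ from its conditional law, then
\[
(Q_ju,v)=\tfrac12\,\E\ip{u(Z)-u(\tilde Z^j)}{v(Z)-v(\tilde Z^j)}.
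\]

\paragraph{Step 1: an energy bound.}
Suppose first that $H<\infty$. By \eqref{eq:mono}, $\gamma I\le-\frac1N\sum_{i,j}(Q_j\hw,g_i)$. By \eqref{eq:coco}, $(Q_j\hw,g_i)\ge0$ whenever $A_{ij}=0$. Multiply the first inequality by $1-p$, write $1-p=(A_{ij}-p)+(1-A_{ij})$, and drop the terms with the factor $1-A_{ij}$:
\[
(1-p)\gamma I\le-\avg\Big(\sum_j(A_{ij}-p)Q_j\hw,\ g_i\Big)
\le\Big(\avg\Big\|\sum_j(A_{ij}-p)Q_j\hw\Big\|_2^2\Big)^{1/2}\le\lambda\sqrt{I/N}.
\]
The last step holds because a matrix has the same operator norm on vectors with entries in a Hilbert space. Since $p\le1/2$,
\begin{equation}\label{eq:I}
I\le\frac{4\lambda^2}{\gamma^2N}.
\end{equation}
For $H=\infty$, apply this to the $h$-smooth envelopes and let $h\to\infty$. By strong convexity their minimizers converge to $\hw$ uniformly in the data, so \eqref{eq:I} still holds.

\paragraph{Step 2: a coupling.}
Let $J(z)=\sum_{j<k}J_{jk}(z_j,z_k)$, and let $\nu=\bigotimes_j\nu_j$ be the product measure of Definition~\ref{def:ht}. For a pair of configurations $x=(x^+,x^-)$ and signs $s\in\{\pm1\}^V$, write $x^s=(x_j^{s_j})_j$. Draw $(x,s)$ with density proportional to $e^{J(x^s)+J(x^{-s})}$ with respect to $\nu\otimes\nu$ and counting measure. Then $Z=x^s$ and $Z'=x^{-s}$ are independent copies of the data.

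The contribution of a pair $\{j,k\}$ to the exponent depends on $s$ only through $s_js_k$. So, given $x$, the law of $s$ is proportional to $\exp\sum_{j<k}K_{jk}s_js_k$, with $|K_{jk}|\le2\|J_{jk}\|_\infty$.

Given $(x,s)$, open each pair with $K_{jk}s_js_k>0$ independently with probability $1-e^{-2|K_{jk}|}\le4\|J_{jk}\|_\infty$. Call the connected components \emph{clusters}. The identity
\[
e^{Ks_js_k}=e^{|K|}\big(e^{-2|K|}+(1-e^{-2|K|})\mathbf 1\{Ks_js_k>0\}\big)
\]
shows that, given $x$ and the open pairs, $s$ is uniform among the configurations with $K_{jk}s_js_k>0$ on every open pair. In other words, the clusters carry independent uniform signs.

Let $s^{(i)}$ be $s$ with all clusters that meet $\Xi(i)$ flipped, and put $Z^{(i)}=x^{s^{(i)}}$. The pair $(x,s^{(i)})$ has the law of $(x,s)$. So $Z^{(i)}$ has the law of $Z$ and is independent of $x^{-s^{(i)}}$, which agrees with $Z$ on $\Xi(i)$. Thus $Z^{(i)}$ may be used in \eqref{eq:gap}.

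\paragraph{Step 3: the cost of the coupling.}
Write $u(s)=\hw(x^s)$, and let $s^C$ be $s$ flipped on $C$. Condition on $x$ and the open pairs, and expand $u$ in the Walsh basis of the cluster signs. A character that changes sign when several clusters are flipped must involve at least one of them. Therefore
\[
\E\|u(s)-u(s^{(i)})\|^2\le\E\sum_{\text{clusters }C\text{ meeting }\Xi(i)}\|u(s)-u(s^C)\|^2 .
\]
A set $C$ meets at most $d|C|$ fields. Given $(x,s)$, the probability that $C$ is a cluster is at most $\rho(C)$, the sum over spanning trees on $C$ of the product of $4\|J_{jk}\|_\infty$ over the edges. For a singleton, $\rho(C)=1$. Hence
\[
\avg\E\|\hw(Z)-\hw(Z^{(i)})\|^2\le p\sum_{\emptyset\neq C\subseteq V}|C|\,\rho(C)\,\E\|u(s)-u(s^C)\|^2 .
\]

Let $D_j=\E\|u(s)-u(s^{\{j\}})\|^2$. Flipping one sign changes the conditional probability of $s$ given $x$ by a factor of at most $e^{1/8}$. Flipping the signs in a fixed set $C$ one at a time therefore gives
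\[
\E\|u(s)-u(s^C)\|^2\le|C|\,e^{(|C|-1)/8}\sum_{j\in C}D_j .
\]
The weights $4\|J_{jk}\|_\infty$ have row sums at most $1/8$. By Cayley's formula, summing over the positions of the non-root vertices from the leaves inwards,
\[
\sum_{C\ni j,\ |C|=m}\rho(C)\le\frac{m^{m-2}}{(m-1)!}\,8^{-(m-1)}\le(e/8)^{m-1}.
\]
Since $e^{9/8}/8<1/2$ and $\sum_{m\ge1}m^22^{1-m}=12$, the average above is at most $12p\sum_jD_j$.

In $D_j$, the coordinate $Z_j$ is replaced by $Z_j'$, an independent draw from its marginal law. The conditional and marginal densities of $Z_j$ with respect to $\nu_j$ all lie in $[e^{-1/16},e^{1/16}]$. So $D_j\le2e^{1/8}\|Q_j\hw\|_2^2$. With \eqref{eq:I},
\[
\avg\E\|\hw(Z)-\hw(Z^{(i)})\|^2\le28\,pI\le\frac{112\,\lambda^2d}{\gamma^2N^2}.
\]
The losses are $1$-Lipschitz, so \eqref{eq:gap} and Cauchy--Schwarz give the first claim. In the convex problem, removing the penalty adds at most $\gamma/2$, and the stated $\gamma$ gives the total $(22\lambda\sqrt d/N)^{1/2}$. \qed

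\end{document}
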